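# One clock per coordinate couples two zigzags: a short proof that Hamiltonian zigzag converges to the Markovian zigzag process

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamiltonian dynamics with Laplace momentum and the Markovian zigzag process both move along zigzag paths. Nishimura, Zhang and Suchard proved that the first converges strongly to the second when its momentum magnitudes are refreshed more and more often. Their proof classifies each refreshment interval by the number of velocity switches that may occur in it, and estimates for each class the probability that the paths separate. We give a proof without these estimates. We run the Markovian process with one exponential clock per coordinate and leave the other clocks untouched when one runs out. Its path then solves Hamilton's equation exactly, unless one of the refreshed magnitudes falls below a deterministic threshold. The probability that none does is computed in one line. The argument needs only a continuously differentiable potential and applies from every initial position and velocity. It also improves the error bound, to one that is optimal up to a constant over potentials with a given Hessian bound.

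## 1 Introduction

Hamiltonian Monte Carlo (Duane et al. 1987) and the zigzag sampler (Bierkens et al. 2019) both use an auxiliary variable to keep a sampler moving in a consistent direction. The first changes direction according to a differential equation, and the second at random times. If the momentum has independent Laplace components (Nishimura et al. 2020), the two produce the same kind of piecewise linear path. Nishimura et al. (2024) call them *Hamiltonian* and *Markovian zigzag* and explain the resemblance by a limit theorem. When the momentum magnitudes are redrawn every $\Delta t$ units of time, the two zigzags can be coupled so that they coincide on any bounded time interval with probability tending to one as $\Delta t\to0$.

Chin and Nishimura (2024) obtain an analogous theorem, for twice continuously differentiable potentials, with limits that include the bouncy particle sampler. Couplings that hold two paths exactly together have also been used to compare two piecewise deterministic Markov processes (Durmus et al. 2021) and to compare one with its time discretization (Bertazzi et al. 2022). For the zigzag theorem itself, the simplest earlier proof we know is the original one, in Supplement S3 of Nishimura et al. (2024).

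That proof uses the refreshed magnitudes to generate the first Markovian switch in each interval. After this switch, the Markovian process receives new random numbers in all coordinates. A second switch can therefore separate the paths, and has to be shown unlikely. This leads to a partition according to whether zero, one, or several coordinates may switch, a subdivision by the size of the gradient, and a comparison of integrals along straight and bent trajectories.

We change the coupling so that a switch in one coordinate leaves the random numbers of the others in use. Switches in several coordinates then do no harm, and nothing has to be counted. We also dispense with comparing two trajectories. We take the Markovian path, define a momentum by integrating the force along it, and check one coordinate at a time that the momentum has the sign of the velocity. This check is deterministic and has two cases.

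Several ingredients are borrowed. Sharing exponential variables at the refreshment times is the idea of Nishimura et al. (2024). In their analysis of a single switch, they also distinguish a small partial derivative from one of constant sign. Keeping the unexpired clocks is the device behind the next reaction method for chemical kinetics (Gibson and Bruck 2000), in the form given by Anderson (2007). Our contribution is to observe that this device makes the whole comparison pathwise, on one explicit event. We use no result of Nishimura et al. (2024) in the proof.

## 2 Hamiltonian zigzag

### 2.1 Dynamics under Laplace momentum

Throughout, the potential $U:\mathbb R^d\to\mathbb R$ is continuously differentiable. The kinetic energy $\sum_i|p_i|$ gives Hamilton's equation

$$
\frac{\mathrm d x_i}{\mathrm d t}=\operatorname{sign}(p_i),\qquad
\frac{\mathrm d p_i}{\mathrm d t}=-\partial_iU(x),\qquad i=1,\dots,d. \tag{1}
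$$

A *solution* on a compact interval is an absolutely continuous path $(x,p)$ that satisfies (1) at almost every time. Its momentum $p$ is then continuously differentiable. We call a solution *transversal* if $\partial_iU(x(t))\ne0$ whenever $p_i(t)=0$. In that case each $p_i$ has finitely many zeros and changes sign at each, so $x$ follows a zigzag path. This is the path computed by Algorithm 1 of Nishimura et al. (2024).

As those authors note, a transversal solution is the only solution with its initial state. To see this, suppose that another solution agrees with it up to a time $s$ before the end of the interval. For each $i$, the two have the same value $p_i(s)$ and the same derivative $-\partial_iU(x(s))$, and these are not both zero. They therefore have the same $\operatorname{sign}(p_i)$ on some interval $(s,s+\epsilon)$. By (1), their positions agree there, and then so do their momenta. Agreement thus extends past $s$, and by continuity to the whole interval.

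### 2.2 Refreshment of momentum magnitudes

Fix $x_0\in\mathbb R^d$, $v_0\in\{\pm1\}^d$ and $\Delta t>0$, and write $I_n=[n\Delta t,(n+1)\Delta t]$. Let $E_{n,i}$, for $n\ge0$ and $1\le i\le d$, be independent $\mathrm{Exp}(1)$ variables. Hamiltonian zigzag with refreshment starts with position $x_0$ and velocity $v_0$. On reaching time $n\Delta t$ with velocity $v$, it sets

$$
p_i\leftarrow v_iE_{n,i}\quad\text{for all } i,
$$

and then follows (1) on $I_n$. We denote its position and velocity by $(x^{\mathrm H}_{\Delta t},v^{\mathrm H}_{\Delta t})$, the velocity being the right-continuous modification of $\operatorname{sign}(p)$.

If a refreshed state has no transversal solution on $I_n$, the process may be continued by any measurable rule that gives a right-continuous path with left limits. Our results hold for every such rule, because the proof exhibits the transversal solutions it needs. No existence theory for (1) is required.

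## 3 Link between the two zigzags

### 3.1 Momentum magnitudes and exponential clocks

Markovian zigzag moves with velocity $v\in\{\pm1\}^d$ and reverses $v_i$ at rate $\lambda_i(x,v)=[v_i\,\partial_iU(x)]^+$. Precisely, from a state $(x,v)$ one draws independent $\mathrm{Exp}(1)$ variables $c_1,\dots,c_d$ and sets

$$
t_i=\inf\{t>0:\Lambda_i(t)=c_i\},\qquad
\Lambda_i(t)=\int_0^t\lambda_i(x+sv,v)\,\mathrm ds. \tag{2}
$$

The process moves in a straight line for time $\min_it_i$, reverses the velocity of the minimizing coordinate, and repeats with new draws. This defines a time-homogeneous Markov process (Davis 1993, Bierkens et al. 2019).

The speed is bounded, so the rates are bounded on bounded time intervals, and switches almost surely do not accumulate. The $t_i$ are independent, and they have no atoms in $[0,\infty)$ because $t_i=t$ forces $c_i=\Lambda_i(t)$. Ties therefore have probability zero, as does a switch at any prescribed time.

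We think of $c_i$ as a clock that runs down and triggers a switch on reaching zero, or as an energy allowance spent in going uphill (Peters and de With 2012). The magnitude $|p_i|$ plays the same part in Hamiltonian zigzag. Between switches,

$$
\frac{\mathrm d c_i}{\mathrm dt}=-[v_i\,\partial_iU(x)]^+,
\qquad
\frac{\mathrm d|p_i|}{\mathrm dt}=-v_i\,\partial_iU(x).
$$

These equations are the same while the slope $v_i\,\partial_iU$ is positive. If the slope in the initial direction fails to be positive somewhere in a short interval, continuity keeps its positive part small throughout the interval. Neither quantity can then reach zero unless it starts very close to zero.

### 3.2 Convergence under frequent refreshment

Let $D[0,\infty)$ be the space of right-continuous paths in $\mathbb R^d\times\mathbb R^d$ with left limits, under the Skorokhod topology, and let $\rho_T$ be the Skorokhod metric on $[0,T]$. The next two statements contain Theorems 3.1 and 3.2 of Nishimura et al. (2024).

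**Theorem 3.1 (Weak convergence).** *Let $U$ be continuously differentiable. For every $(x_0,v_0)$, the process $(x^{\mathrm H}_{\Delta t},v^{\mathrm H}_{\Delta t})$ converges weakly in $D[0,\infty)$, as $\Delta t\to0$, to Markovian zigzag started at $(x_0,v_0)$.*

For the stronger statement, let $B=\{x:\|x-x_0\|_\infty\le T+\Delta t\}$ and

$$
\omega_T(\Delta t)=\max\big\{|\partial_iU(x)-\partial_iU(y)|:\ 1\le i\le d,\ \ x,y\in B,\ \ \|x-y\|_\infty\le\Delta t\big\}. \tag{3}
$$

Since $\nabla U$ is uniformly continuous on compact sets, $\omega_T(\Delta t)\to0$ as $\Delta t\to0$.

**Theorem 3.2 (Strong convergence).** *Let $U$ be continuously differentiable and fix $(x_0,v_0)$. The Hamiltonian zigzags $(x^{\mathrm H}_{\Delta t},v^{\mathrm H}_{\Delta t})$, $\Delta t>0$, can be defined on one probability space together with Markovian zigzags $(x^{\mathrm M}_{\Delta t},v^{\mathrm M}_{\Delta t})$ started at $(x_0,v_0)$, so that for all $T>0$ and $\Delta t>0$,*

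$$
\mathbb P\big\{(x^{\mathrm H}_{\Delta t},v^{\mathrm H}_{\Delta t})\equiv(x^{\mathrm M}_{\Delta t},v^{\mathrm M}_{\Delta t})\text{ on }[0,T]\big\}
\ \ge\ \exp\{-d\,(T+\Delta t)\,\omega_T(\Delta t)\}. \tag{4}
$$

*In particular, this probability tends to one as $\Delta t\to0$, and for every $\epsilon>0$,*

$$
\lim_{\Delta t\to0}\mathbb P\big\{\rho_T\big[(x^{\mathrm H}_{\Delta t},v^{\mathrm H}_{\Delta t}),(x^{\mathrm M}_{\Delta t},v^{\mathrm M}_{\Delta t})\big]>\epsilon\big\}=0.
$$

Theorem 3.2 is proved in Supplement Section S1, and it implies Theorem 3.1 as follows. In the standard metric for $D[0,\infty)$ (Ethier and Kurtz 1986, Section 3.5), paths that agree on $[0,T]$ are at distance at most $e^{-T}$. If $F$ is bounded and $1$-Lipschitz for this metric, (4) gives

$$
\limsup_{\Delta t\to0}\big|\mathbb EF(x^{\mathrm H}_{\Delta t},v^{\mathrm H}_{\Delta t})-\mathbb EF(x^{\mathrm M}_{\Delta t},v^{\mathrm M}_{\Delta t})\big|\le e^{-T}.
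$$

The second expectation does not depend on $\Delta t$, and $T$ is arbitrary. Weak convergence follows from the portmanteau theorem.

## 4 Example: sharpness of the bound

Suppose that $U$ is twice continuously differentiable, and put $\kappa=\max_i\max_B\|\nabla\partial_iU\|_1$. Then $\omega_T(\Delta t)\le\kappa\Delta t$, so the paths separate by time $T$ with probability at most

$$
1-\exp\{-d\kappa(T+\Delta t)\Delta t\}\ \le\ d\kappa\,(T+\Delta t)\,\Delta t. \tag{5}
$$

The bound of Nishimura et al. (2024) has $d^2(\tfrac12L^2+2\kappa_2)$ in place of $d\kappa$, where $L$ and $\kappa_2$ are local bounds on $|\partial_iU|$ and $\|\nabla\partial_iU\|_2$. On a common region $\kappa\le\sqrt d\,\kappa_2$, so (5) lowers the power of $d$ and removes the gradient term.

To see that little more can be gained, fix $\kappa$ and $\Delta t$, let $T$ be a positive multiple of $\Delta t$, and set $k=2\pi/\Delta t$. Take $x_0=0$, $v_0=(1,\dots,1)$, and any smooth potential with

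$$
U(x)=\kappa k^{-2}\sum_i\cos(kx_i)\quad\text{on } B.
$$

Along the line $x(t)=tv_0$, the momentum on $I_n\subset[0,T]$ is $p_i(t)=E_{n,i}+\kappa k^{-2}(1-\cos kt)>0$. Hamiltonian zigzag therefore stays on this line. Each Markovian rate integrates along the line to $2\kappa k^{-2}$ over each $I_n$. Under any coupling, the paths agree on $[0,T]$ exactly when Markovian zigzag makes no switch, which has probability

$$
\exp\{-d\kappa T\Delta t/(2\pi^2)\}.
$$

The exponent in (5) is thus optimal up to an absolute constant among bounds that depend only on $d$, $\kappa$, $T$ and $\Delta t$. The potential in this example varies with $\Delta t$, so faster convergence for a fixed target remains possible.

## 5 Discussion

The proof identifies the only way in which the coupled zigzags can separate. Some coordinate must receive a momentum magnitude of at most $\Delta t\,\omega_T(\Delta t)$, a threshold that is $O(\Delta t^2)$ for smooth potentials. The number of switches is irrelevant, which is why the size of the gradient does not enter the bound. Interaction among the coordinates matters only through the oscillation of $t\mapsto\partial_iU(x(t))$, and the bounded speed controls this on every path.

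## References

Anderson, D. F. (2007), 'A modified next reaction method for simulating chemical systems with time dependent propensities and delays', *Journal of Chemical Physics* **127**, 214107.

Bertazzi, A., Bierkens, J. and Dobson, P. (2022), 'Approximations of piecewise deterministic Markov processes and their convergence properties', *Stochastic Processes and their Applications* **154**, 91–153.

Bierkens, J., Fearnhead, P. and Roberts, G. (2019), 'The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data', *Annals of Statistics* **47**, 1288–1320.

Chin, A. and Nishimura, A. (2024), 'MCMC using bouncy Hamiltonian dynamics: A unifying framework for Hamiltonian Monte Carlo and piecewise deterministic Markov process samplers', arXiv:2405.08290.

Davis, M. H. A. (1993), *Markov Models and Optimization*, Chapman & Hall.

Duane, S., Kennedy, A. D., Pendleton, B. J. and Roweth, D. (1987), 'Hybrid Monte Carlo', *Physics Letters B* **195**, 216–222.

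Durmus, A., Guillin, A. and Monmarché, P. (2021), 'Piecewise deterministic Markov processes and their invariant measures', *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **57**, 1442–1475.

Ethier, S. N. and Kurtz, T. G. (1986), *Markov Processes: Characterization and Convergence*, Wiley.

Gibson, M. A. and Bruck, J. (2000), 'Efficient exact stochastic simulation of chemical systems with many species and many channels', *Journal of Physical Chemistry A* **104**, 1876–1889.

Nishimura, A., Dunson, D. B. and Lu, J. (2020), 'Discontinuous Hamiltonian Monte Carlo for discrete parameters and discontinuous likelihoods', *Biometrika* **107**, 365–380.

Nishimura, A., Zhang, Z. and Suchard, M. A. (2024), 'Zigzag path connects two Monte Carlo samplers: Hamiltonian counterpart to a piecewise deterministic Markov process', *Journal of the American Statistical Association*. arXiv:2104.07694.

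Peters, E. A. J. F. and de With, G. (2012), 'Rejection-free Monte Carlo sampling for general potentials', *Physical Review E* **85**, 026703.

# Supplement

## S1 Proof of Theorem 3.2

We build Markovian zigzag from the variables $E_{n,i}$ that refresh Hamiltonian zigzag, and show that its path solves Hamilton's equation. The two lemmas used are stated and proved afterward.

*Proof.* Take the variables $E_{n,i}$ of Section 2.2 and an independent sequence of i.i.d. $\mathrm{Exp}(1)$ *spares*. The same variables serve for every $\Delta t$. Define a process $(x,v)$, started at $(x_0,v_0)$ and moving by $\mathrm dx/\mathrm dt=v$, with one clock $c_i$ for each coordinate:

- **(a)** At time $n\Delta t$, the clock $c_i$ is set to $E_{n,i}$.
- **(b)** The clock $c_i$ decreases at rate $\lambda_i(x,v)$.
- **(c)** When $c_i$ reaches zero, $v_i$ is reversed and $c_i$ is set to the next unused spare. The other clocks keep their values.

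By Lemma S1.1, $(x,v)$ is a Markovian zigzag, and we take it as $(x^{\mathrm M}_{\Delta t},v^{\mathrm M}_{\Delta t})$. We discard the null event that a clock runs out exactly at a multiple of $\Delta t$.

Put $N=\lceil T/\Delta t\rceil$ and $\omega=\omega_T(\Delta t)$, and let

$$
G=\{E_{n,i}>\omega\Delta t\ \text{ for all } 0\le n<N \text{ and } 1\le i\le d\}.
$$

By independence,

$$
\mathbb P(G)=\exp(-dN\omega\Delta t)\ge\exp\{-d(T+\Delta t)\omega\}.
$$

It remains to show that the two zigzags agree on $[0,N\Delta t]$ whenever $G$ occurs.

For $n<N$, define a momentum along the Markovian path by

$$
p_i(t)=v_i(n\Delta t)\,E_{n,i}-\int_{n\Delta t}^t\partial_iU(x(s))\,\mathrm ds,\qquad t\in I_n. \tag{S1}
$$

On $G$, Lemma S1.2 shows that $(x,p)$ is a transversal solution of (1) on $I_n$ with velocity $v$. Suppose that Hamiltonian zigzag reaches time $n\Delta t$ with position and velocity $(x,v)(n\Delta t)$, as it does for $n=0$. Its refreshed state is then $(x,p)(n\Delta t)$. By the uniqueness shown in Section 2.1, it follows $(x,p)$ until the next refreshment, so its position and velocity equal $(x,v)$ throughout $I_n$. Induction on $n$ completes the proof. ∎

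The first lemma says that keeping the unexpired clocks does not change the law of the path.

**Lemma S1.1.** *The process $(x,v)$ defined by (a)–(c) is a Markovian zigzag.*

*Proof.* Call the switch times and the multiples of $\Delta t$ *checkpoints*. We claim that at each checkpoint, given the path so far, the clock values are independent $\mathrm{Exp}(1)$ variables. At time $n\Delta t$ this holds because the variables $E_{n,i}$ have not been used before.

Suppose the claim holds at some checkpoint, with clock values $c_1,\dots,c_d$. Define $\Lambda_j$ and $t_j$ from the current state by (2). Condition on a value of $c_i$ for which $t=t_i$ elapses before the next multiple of $\Delta t$. The next checkpoint is a switch of coordinate $i$ exactly when $c_j>\Lambda_j(t)$ for all $j\ne i$, ties having probability zero. Given this event, the remaining values $c_j-\Lambda_j(t)$, $j\ne i$, are independent $\mathrm{Exp}(1)$ variables by lack of memory. The spare that replaces $c_i$ is independent of them and of the past. The claim follows by induction.

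The path therefore has the same law as if all clocks were redrawn at every checkpoint. That procedure is the construction (2), restarted from its current state at each multiple of $\Delta t$. By the Markov property, these restarts leave the law unchanged. ∎

The second lemma is deterministic. It treats each coordinate along the realized path, so it does not matter when or how often the other coordinates switch.

**Lemma S1.2.** *Suppose that $G$ occurs and $n<N$, and define $p$ by (S1). For every $i$, we have $\operatorname{sign}(p_i)=v_i$ on $I_n$ except at a switch time of $v_i$. There is at most one such time, and $\partial_iU(x)\ne0$ there. Consequently, $(x,p)$ is a transversal solution of (1) on $I_n$.*

*Proof.* Fix $i$, shift time so that $I_n=[0,\Delta t]$, and write $E=E_{n,i}$ and $f(t)=v_i(0)\,\partial_iU(x(t))$. Then

$$
v_i(0)\,p_i(t)=E-\int_0^tf(s)\,\mathrm ds,
\qquad
c_i(t)=E-\int_0^t[f(s)]^+\,\mathrm ds. \tag{S2}
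$$

The first identity holds on the whole interval, and the second until $v_i$ first switches. The path $x$ stays in $B$ and has unit speed in $\|\cdot\|_\infty$. By (3), any two values of $f$ on the interval therefore differ by at most $\omega$.

*Case 1: $f\le0$ somewhere on the interval.* Then $f\le[f]^+\le\omega$ throughout, so both right-hand sides in (S2) are at least $E-\omega\Delta t>0$. The clock does not run out, $v_i$ stays equal to $v_i(0)$, and $p_i$ is nonzero with that sign.

*Case 2: $f>0$ on the whole interval.* Then $\partial_iU(x)\neq0$ throughout, and the two right-hand sides in (S2) are the same strictly decreasing function. While this function is positive, $\operatorname{sign}(p_i)=v_i=v_i(0)$. If it reaches zero, $v_i$ switches at that instant, and $\operatorname{sign}(p_i)=-v_i(0)$ from then on. The new clock decreases at rate $[-f]^+=0$, so $v_i$ also stays equal to $-v_i(0)$.

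In both cases $\mathrm dx_i/\mathrm dt=v_i=\operatorname{sign}(p_i)$ at all but at most one time, and $\partial_iU(x)\ne0$ at any zero of $p_i$. The equation $\mathrm dp_i/\mathrm dt=-\partial_iU(x)$ holds by (S1). ∎
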